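# Factor Augmented SGD with Nonlinear Factors: The Optimal Sample–Memory Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-augmented SGD learns from a stream of $d$-dimensional covariates while storing only a projection onto $k$ linear factors. We determine how much memory is required when the factors act nonlinearly. Each covariate is a point of an unknown set of intrinsic dimension $k$, scaled to strength $\lambda\le d$, plus full-dimensional sub-Gaussian noise. The regression function is Lipschitz. With $n$ samples and $S$ bits, the minimax prediction risk is, up to logarithmic factors,

$$
n^{-\frac2{k+2}}+\frac1\lambda+\Big(\frac{d}{n\lambda^2}\Big)^{\frac2{k+4}}+\Big(\frac d{\lambda S}\Big)^{\frac2{k+2}}+\Big(\frac{d^2}{\lambda^2nS}\Big)^{\frac1{k+2}}
$$

whenever this quantity is below one. A one-pass, polynomial-time algorithm attains the rate without knowing $k$ and without an eigengap. The lower bound applies to every learner that outputs $S$ bits, even one that stores all the data and sees the training factors. For strong factors the rate is $\min\{n,S\}^{-2/(k+2)}+1/d$, so the oracle rate requires memory proportional to the length of the stream.

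## 1 Introduction

Stochastic gradient descent (SGD) owes much of its reach to its small memory: it reads an observation, updates a model and discards the observation. In high dimensions the model itself can be large, and it is natural to look for latent structure that shrinks it.

Li, Han and Yu (2026) proposed Factor-Augmented SGD (FSGD) for the linear factor model $x=Bf+u$. It learns a $d\times k$ projection by Oja's algorithm and runs SGD on the projected data. The representation occupies $O(dk)$ numbers, and idiosyncratic noise contributes a squared error of order $1/d$. Those authors leave two directions open: nonlinear factors, and an unknown number of factors. Nonlinearity raises two difficulties.

First, a direction that separates nearby factor values in one region may be irrelevant elsewhere. Its global variance can then lie below the noise, where principal component analysis (PCA) does not find it. Local methods need neighborhoods, and raw distances give poor ones when the noise vector is as long as the signal, or much longer.

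Second, each region may need its own stored directions. A direction estimated from few samples is mostly noise, so it takes more bits to give the same predictive value. Memory and sample size therefore interact. This leads to our question:

> *How accurately can a nonlinear factor model be learned from $n$ observations, in a single pass, with $S$ bits of memory?*

We answer it up to logarithmic factors. Our contributions are as follows.

1. **Nonlinear FSGD (NFSGD).** We give a one-pass algorithm that learns a representation without labels and then runs SGD on it. It is not told the factor dimension. It needs no eigengap, no density bound for the factors and no independence among the noise coordinates.

2. **The optimal sample–memory trade-off.** Theorems 3.1 and 3.2 give matching bounds for all $n$, $S$ and factor strengths $\lambda$. They also show that streaming costs only logarithmic factors: NFSGD is as accurate as offline training followed by compression to $S$ bits.

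3. **The price of nonlinearity.** No nonlinear extension of FSGD can keep both its memory and its error $1/d$. That error requires order $d^{1+k/2}$ bits (Corollary 3.3). Predictors built on the leading principal components can have error of order $d^{-2/(k+2)}$, even with $d/2$ components (Proposition 3.6).

### 1.1 Related Works

**Factor models and intrinsic dimension.** Fan and Gu (2024) establish offline rates for nonparametric regression under linear factor models. Feng (2023) estimates nonlinear factor models offline, by nearest-neighbor matching and local PCA. Fefferman et al. (2026) study denoising near manifolds, and Wu and Maggioni (2026) study regression in a tube around a manifold. None of these works constrains memory. Kpotufe and Orabona (2013) adapt to an unknown metric dimension in a stream, but their covariates are themselves low-dimensional.

**Memory lower bounds.** Brown et al. (2021) and Brown, Bun and Smith (2022) show that learning high-dimensional clusters can force memorization. The work closest to our lower bound is Feldman, Kornowski and Lyu (2025). They derive trade-offs between samples and memorization for cluster identification and mixtures of clusters, by applying strong data processing between training and test data. We use their idea, and embed many such problems in a single bi-Lipschitz factor model.

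**Algorithmic ingredients.** Splitting cells and recomputing their means goes back to Linde, Buzo and Gray (1980). Splits that adapt to intrinsic dimension are analyzed by Dasgupta and Freund (2008) and Verma, Kpotufe and Dasgupta (2009). We also use the noisy power method (Hardt and Price, 2014), a matrix-product argument in the style of Jain et al. (2016), and sketches with limited independence (Clarkson and Woodruff, 2009). Our pruning step is inspired by online facility location (Meyerson, 2001).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. Set $L=\lceil\log_2(2nd)\rceil$. Positive constants $c,C$ may change from line to line and depend only on the parameters $(A,k)$ introduced below. Appendix A lists the main symbols.

## 2 Nonlinear Factor Augmented SGD

### 2.1 Nonlinear Factor Regression Model

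We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times[-1,1]$, where

$$
x=\sqrt\lambda\,\chi+u,\qquad \chi=\Phi(f),\qquad \mathbb E[y\mid f,u]=\mathcal M(\chi). \tag{1}
$$

The loading map $\Phi$ and the regression function $\mathcal M$ are unknown. The number $\lambda\in[1,d]$ is the factor strength.

Call a set *$(A,k)$-homogeneous* if, for all $0<r\le R$, each of its subsets of diameter at most $R$ can be partitioned into at most $A(R/r)^k$ sets of diameter at most $r$. This is the usual condition defining Assouad dimension.

**Assumption 2.1.** The vector $\chi$ takes values in a compact $(A,k)$-homogeneous subset $\mathcal X$ of the unit ball, and $\mathcal M$ is 1-Lipschitz on $\mathcal X$. The noise satisfies $\mathbb Ee^{\langle v,u\rangle}\le e^{|v|^2/2}$ for all $v\in\mathbb R^d$.

Every bi-Lipschitz image of a bounded subset of $\mathbb R^k$ is homogeneous. The model of Li, Han and Yu, with bounded factors, corresponds to $\lambda=d$ and $\Phi(f)=d^{-1/2}Bf$. Here $u$ may also depend on $f$.

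An *$S$-bit learner* maps the sample and an independent random string $\omega$ to a message $W\in\{0,1\}^S$. Its prediction $\hat g(x)$ is a function of $(x,W,\omega)$. The learner is *one-pass* if it reads the observations in order and keeps at most $S$ bits between them, including any random seed it reuses. Its risk at a new observation is

$$
\mathcal R(\hat g)=\mathbb E\big(\hat g(x)-\mathcal M(\chi)\big)^2 .
$$

### 2.2 The Algorithm

The learned representation is a partition of a sketch of the covariate space. Given a resolution $N$, put

$$
b=\Big\lfloor\min\Big\{d,\frac{S}{NL^9}\Big\}\Big\rfloor,\quad m=\Big\lfloor\frac n{L^6}\Big\rfloor,\quad s=L^2\sqrt{\frac d{\lambda b}},\quad \gamma(r)=s^2+\frac1r+s^2\sqrt{\frac br}.
$$

A *batch* consists of the next $m$ observations, processed one at a time. Let ${\rm fl}(t)$ be $t$ truncated toward zero to five significant binary digits, so that $|t-{\rm fl}(t)|\le|t|/16$. Ties are broken by index.

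**Algorithm 1 (NFSGD at resolution $N$).**

**Sketch.** Draw $\Pi\in\{\pm b^{-1/2}\}^{b\times d}$ with $4L^2$-wise independent uniform signs. Replace each $x$ by the vector $z$ obtained from $\Pi x/(4\sqrt\lambda)$ by clipping the coordinates to $[-2,2]$ and rounding them to multiples of $1/d$.

**Stage I: Representation learning.** Start from the partition with one cell, and repeat the following round $L^3$ times.

1. *Power iteration.* For each cell $U$, draw $w_0$ uniformly from $\{\pm1\}^b$. For $j=1,\dots,L^2$, read a batch and form disjoint pairs of successive points in $U$. If the pair differences are $\Delta_1,\dots,\Delta_r$, set
$$w_j=\frac1{2r}\sum_{i=1}^r\langle w_{j-1},\Delta_i\rangle\Delta_i ,$$
with $w_j=0$ if $r=0$. All cells use the same batches.

2. *Splitting.* Read a batch, and let $z_U$ be its first point in $U$, or $0$ if there is none. For each $0\le j<L^2$, split $U$ into the level sets of ${\rm fl}(\langle w_j,z-z_U\rangle)$. Call all these sets *pieces*. The whole space is one more piece, $T_0$.

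3. *Scoring.* Read two batches. For each piece $T$ that both batches meet, compute its two sample means $\hat\mu_T,\hat\mu_T'$ and the smaller count $m_T$. Let $\pi_T$ be $L^7\gamma(m_T)$ rounded up to a power of two, and define
$${\rm sc}_T(z)=\langle z-\hat\mu_T,\;z-\hat\mu'_T\rangle+\pi_T .$$

4. *Pruning.* For each $\tau\in\{2,1,\tfrac12,\dots,2^{-L}\}$, start a list containing $T_0$, and read a batch. The *gap* of a point $z$ is its least score on the list minus its least score over all scored pieces. Whenever the gap exceeds $\tau$, add the piece of least score, stopping after $8N$ additions. The new partition assigns each $z$ to its piece of least score in the union of the lists. Only these score functions are retained.

**Stage II: SGD.** Keep one parameter $\theta_U$ per cell, initially zero, and read $\lfloor n/3\rfloor$ observations. On the $t$-th visit to cell $U$, update $\theta_U\leftarrow\theta_U-(\theta_U-y)/t$. The prediction is $\theta_{U(z)}$, where $U(z)$ is the cell containing $z$.

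NFSGD runs Algorithm 1 in parallel for all powers of two $N\in[L^2,n]$ with $b\ge L^3$. It returns the copy with the least squared loss on the last third of the stream. It predicts zero if there is no such $N$, if $m=0$, or if $L$ is below an absolute constant.

Steps 1 and 2 remove a fraction of order $1/L$ of the within-cell variance, but they multiply the number of cells. Step 4 restores that number while inflating the variance by a factor of only $1+O(L^{-2})$. Both statements hold up to an additive error. The two independent means in Step 3 allow distances to be compared even when each mean is mostly noise.

**Proposition 2.2 (Factor Estimation).** *Suppose Assumption 2.1 holds and $L\ge C$. Let $L^2\le N\le n$, $b\ge L^3$ and $\Gamma:=\gamma\big(m/(NL^5)\big)\le L^{-8}$. Then the partition produced by Stage I satisfies*

$$
\mathbb E\,\big|\chi-\mathbb E[\chi\mid U(z)]\big|^2\le CL^8\big(N^{-2/k}+\Gamma\big).
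$$

*The inner expectation is over a new observation, with the sketch and partition held fixed.*

## 3 Convergence and Optimality of NFSGD

Define $\psi=\psi_1+\dots+\psi_5$, where

$$
\psi_1=n^{-\frac2{k+2}},\quad\psi_2=\frac1\lambda,\quad\psi_3=\Big(\frac d{n\lambda^2}\Big)^{\frac2{k+4}},\quad\psi_4=\Big(\frac d{\lambda S}\Big)^{\frac2{k+2}},\quad\psi_5=\Big(\frac{d^2}{\lambda^2nS}\Big)^{\frac1{k+2}}.
$$

**Theorem 3.1 (Convergence of NFSGD).** *NFSGD is a one-pass $S$-bit learner. Its only inputs besides the data are $n,d,\lambda,S$, and its running time is polynomial in $n$ and $d$. For every $A\ge1$, $k>0$ and every distribution satisfying Assumption 2.1,*

$$
\mathcal R(\hat g)\le CL^{25}\psi .
$$

**Theorem 3.2 (Lower Bound).** *Let $k\ge1$ be an integer, $A\ge(24\sqrt k)^k$ and $d\ge C$. For all $n,S\ge1$ and $\lambda\in[1,d]$, every $S$-bit learner has*

$$
\mathcal R(\hat g)\ge c\min\{1,\psi\}
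$$

*for some distribution satisfying Assumption 2.1. One may take $f$ uniform on $[0,1]^k$, $\Phi$ bi-Lipschitz, and $u\sim N(0,I_d)$ independent of $f$. The bound remains true if the learner is given the training factors.*

The rate has a simple reading. At scale $h$ there are $h^{-k}$ regions, each with $nh^k$ samples and $Sh^k$ bits. Within a region, the signal-to-noise ratio per coordinate is $\lambda h^2/d$. Up to logarithms, the factors can be resolved at this scale when

$$
\frac{\lambda h^2}d\cdot\min\Big\{1,\frac{n\lambda h^{k+2}}d\Big\}\cdot\min\{d,Sh^k\} \tag{2}
$$

exceeds one. The three quantities are the information in a test coordinate, the quality of a learned coordinate, and the number of coordinates that can be stored. The four branches of (2) give $\psi_2,\dots,\psi_5$. The term $\psi_1$ is the oracle rate for observed factors.

**Corollary 3.3 (Strong Factors).** *In the setting of Theorem 3.2 with $\lambda=d$, the minimax risk of one-pass $S$-bit learners lies between $c$ and $CL^{25}$ times*

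$$
\min\{n,S\}^{-2/(k+2)}+d^{-1}.
$$

*In particular, risk $O(n^{-2/(k+2)})$ requires $S=\Omega(n)$, and risk $O(1/d)$ requires $S=\Omega(d^{1+k/2})$.*

*Remark 3.4.* With observed factors, a histogram with $n^{k/(k+2)}$ cells attains the oracle rate. With strong linear factors, a projection and a table describe a predictor of risk $O(1/d)$ using $O(d+d^{k/2})$ numbers. Nonlinearity replaces this sum by the product $d\cdot d^{k/2}$.

*Remark 3.5.* With weak factors, samples can be exchanged for memory. Fix a target risk $h^2$ above $\psi_1+\psi_2+\psi_3$, and put $S_h=(d/\lambda)h^{-(k+2)}$. Up to logarithms, the memory needed is $\max\{S_h,\,S_h^2/n\}$.

The condition $h^2\ge\psi_3$ reads $\lambda h^2\ge\sqrt{dK/n}$ with $K=h^{-k}$. Up to logarithms, this is the high-dimensional information threshold for clustering $K$ groups. For generic centers, low-degree evidence suggests that it cannot be reached in polynomial time (Even, Giraud and Verzelen, 2024). NFSGD reaches it by using homogeneity.

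Finally, adding principal components does not repair linear FSGD.

**Proposition 3.6 (Limit of Linear PCA).** *In the setting of Theorem 3.2, some distribution satisfying Assumption 2.1 has the following property. Every predictor that depends on $x$ only through its leading $\lfloor d/2\rfloor$ population principal components has risk at least $c\lambda^{-2/(k+2)}$.*

For $\lambda=d$ and $n\ge d$, NFSGD attains this accuracy up to logarithms with $S=d$ bits, about the size of one principal component.

## 4 Conclusion

We have determined the joint dependence of prediction risk on sample size, dimension, factor strength and memory in nonlinear factor models. Factor-augmented learning can be carried out in one pass at the optimal rate without knowing the number of factors. Nonlinearity has an unavoidable cost in memory: with strong factors, the oracle rate needs as many bits as observations, up to logarithms.

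## 5 Limitations

The logarithmic factor in Theorem 3.1 is large and has not been optimized. The results are theoretical, and we report no experiments. We assume bounded factors and responses and a known normalization $\lambda$. We study prediction because the coordinates of a nonlinear factor are not identified. The loading maps in the lower bound are uniformly bi-Lipschitz but bend at the target scale. Under a fixed curvature bound, less memory may suffice.

# Appendices

Appendix A summarizes the notation, and Appendix B contains the proofs.

## A Summary of Notation

| Symbol | Definition | Role |
|---|---|---|
| $\chi,\ \lambda,\ (A,k)$ | Common component, strength, homogeneity parameters | Data |
| $N,\ b,\ m$ | Resolution, sketch dimension, batch size | Algorithm |
| $s,\ \gamma(r)$ | Noise level after sketching, error scale of a score from $r$ points | Algorithm |
| $U,\ T,\ \pi_T$ | Cell, piece, penalty | Algorithm |
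| $\xi,\ e,\ \Xi$ | Signal and noise in $z$, range of $\xi$ | Analysis |
| $p_T,\ \nu_T$ | $\mathbb P(z\in T)$ and $\mathbb E[\xi\mid z\in T]$ | Analysis |
| $\epsilon$ | $L^{-2}$ | Analysis |

A quantity is *negligible* if it is at most $Ce^{-cL^2}$. *With high probability* means outside an event of negligible probability. Both notions survive multiplication by $e^{CL}$, and hence union bounds over polynomially many events.

## B Proofs

### B.1 Auxiliary Lemmas

**Lemma B.1 (Known facts).**

(a) *(Pinelis, 1994.) The average of $r$ independent centered vectors of norm at most $B$ has norm exceeding $tB/\sqrt r$ with probability at most $2e^{-t^2/2}$.*

(b) *(Vershynin, 2018, Theorems 2.8.1 and 4.4.5, in moment form.) Let $\Pi\in\{\pm b^{-1/2}\}^{b\times d}$ have independent uniform signs, let $|v|=1$ and let $2\le q\le b\le d$. Then $\||\Pi v|^2-1\|_q\le C\sqrt{q/b}$ and $\|\,\|\Pi\|_{\rm op}\|_q\le C\sqrt{d/b}$.*

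(c) *(Polyanskiy and Wu, 2024, Chapter 33.) Let $(X_i,Y_i)$ be independent bivariate Gaussian pairs with squared correlations at most $\eta$. If $Y-X-W$ is a Markov chain, then $I(Y;W)\le\eta I(X;W)$.*

In (c), unequal correlations reduce to equal ones by realizing $Y$ as a noisy version of a vector whose squared correlations with $X$ all equal $\eta$.

**Lemma B.2 (Effective rank).** *Let $\xi$ take values in an $(A',k)$-homogeneous set of diameter at most one, and let $\vartheta=\|{\rm Cov}(\xi)\|_{\rm op}$. Then ${\rm tr}\,{\rm Cov}(\xi)\le16A'8^kL\vartheta+4^{-L}$.*

*Proof.* Let $\nu=\mathbb E\xi$. For $R=1,\frac12,\dots,2^{1-L}$, partition the points with $R/2<|\xi-\nu|\le R$ into at most $A'8^k$ parts of diameter at most $R/4$. In a given part choose a point $\xi_0$, and let $v$ be the unit vector along $\xi_0-\nu$. Then $\langle v,\xi-\nu\rangle\ge R/4$ throughout the part. Its probability is therefore at most $16\vartheta/R^2$, and it contributes at most $16\vartheta$ to $\mathbb E|\xi-\nu|^2$. The remaining points contribute at most $4^{-L}$. ∎

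### B.2 Proof of Proposition 2.2 in Section 2.2

We work under the hypotheses of the proposition. They imply $1/d\le1/\lambda\le s^2\le\Gamma\le1$ and $\Gamma\ge N/m\ge1/n$. In particular, $C\Gamma$ absorbs $2^{-L}$ and all negligible terms.

**Lemma B.3 (Sketch).** *With high probability over $\Pi$, we can write $z=\xi+e$ so that the following hold.*

(i) *The vector $\xi$ lies in a $(4^kA,k)$-homogeneous set $\Xi$ in the unit ball, with diameter at most one and at most $e^{CL}$ points.*

(ii) *For each fixed $v$, $\mathbb P(|\langle v,e\rangle|>s|v|)\le e^{-L^2}$.*

(iii) *Any two observations satisfy $|\chi-\chi'|\le8|\xi-\xi'|+2\lambda^{-1/2}$.*

*Proof.* Partition $\mathcal X$ into at most $A(2\sqrt\lambda)^k$ Borel sets of diameter at most $\lambda^{-1/2}$, and choose a representative of each. Let $\chi^\circ$ be the representative of $\chi$, and set $\xi=\Pi\chi^\circ/4$.

The quantities $(|\Pi v|^2-1)^{2L^2}$ and ${\rm tr}(\Pi\Pi^\top)^{2L^2}$ are polynomials of degree $4L^2$ in the entries of $\Pi$. Their expectations are thus the same as under full independence. Apply Lemma B.1(b) and Markov's inequality, using $b\ge L^3$. With high probability, $\|\Pi\|_{\rm op}\le C\sqrt{d/b}$, and $\Pi$ preserves within a factor two all distances among the representatives and the origin. This gives (i) and (iii).

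Before clipping and rounding, the noise is $\Pi(\chi-\chi^\circ+u/\sqrt\lambda)/4$. Its inner product with a fixed unit vector is at most $CL\sqrt{d/(\lambda b)}\le s/2$ in absolute value, except with probability $2e^{-2L^2}$. Hence clipping acts with probability at most $2be^{-2L^2}$. Rounding moves the vector by at most $\sqrt b/d\le s/2$. This gives (ii). ∎

Fix such a $\Pi$. If $T$ is any set with $p_T\ge e^{-L^2/2}$, then for unit $v$,

$$
\mathbb P(|\langle v,e\rangle|>s\mid z\in T)\le e^{-L^2/2},\qquad\mathbb E[\langle v,e\rangle^2\mid z\in T]\le2s^2. \tag{3}
$$

The second bound uses $|e|\le3\sqrt b$ and $s^2\ge1/d$. Thus selecting points by their noisy coordinates leaves the noise small in every fixed direction. By Cauchy–Schwarz, every partition into at most $NL^5$ sets also satisfies

$$
\sum_{T:\,p_T>0}p_T\,\gamma(mp_T)\le\Gamma. \tag{4}
$$

A partition produced by the algorithm has at most $1+8N(L+2)$ cells. Each $w_j$ is a rational vector whose numerators and common denominator have $O(L^3)$ bits. Hence ${\rm fl}(\langle w_j,z-z_U\rangle)$ takes $O(L^3)$ values. Choosing one index $j$ in each cell therefore gives a partition to which (4) applies.

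We now analyze one round, conditionally on the past. Put $\vartheta_U=\|{\rm Cov}(\xi\mid z\in U)\|_{\rm op}\le1$. Call $U$ *active* if $\vartheta_U\ge L^5\gamma(mp_U)$.

**Lemma B.4 (Splitting).** *Let $U$ be active. With probability at least $1/10$, the pieces of $U$ for some index $j$ satisfy*

$$
\sum_T\frac{p_T}{p_U}\,|\nu_T-\nu_U|^2\ge c\,\vartheta_U .
$$

*Proof.* Let $\Sigma={\rm Cov}(z\mid z\in U)$ and $\rho=\|\Sigma\|_{\rm op}$. Put $G=\Sigma+s^2I$ and $|w|_G=(w^\top Gw)^{1/2}$. Activity gives $mp_U\ge L^5$ and $\vartheta_U\ge L^5s^2$. By (3),

$$
\vartheta_U/4\le\rho\le4\vartheta_U,\qquad\|G\|_{\rm op}\le2\rho,\qquad{\rm tr}\,G\le C(1+bs^2).
$$

**Step 1: One update.** With high probability, each batch supplies $r\ge mp_U/4$ pairs. Condition on which observations fall in $U$. Then $w_j=\hat\Sigma_jw_{j-1}$, where the matrices $\hat\Sigma_j$ are independent with mean $\Sigma$.

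Applying (3) to the eigenvectors of $G$ gives $|e|_G^2\le s^2\,{\rm tr}\,G$ with high probability. A pair difference therefore satisfies $|\Delta|_G^2\le C(\rho+bs^4)$ with high probability. On the exceptional event we use $|\Delta|^2\le16b$ and $|w|^2\le d|w|_G^2$. For fixed $w$ this yields

$$
\mathbb E|(\hat\Sigma_j-\Sigma)w|_G^2\le\frac{\mathbb E[\langle w,\Delta\rangle^2|\Delta|_G^2]}{4r}\le\frac{C(\rho+bs^4)}{mp_U}|w|_G^2\le L^{-4}\rho^2|w|_G^2, \tag{5}
$$

where the last inequality uses activity.

**Step 2: Some iterate grows.** Let $J=L^2$ and $P=\hat\Sigma_J\cdots\hat\Sigma_1$, and let $v$ be a leading unit eigenvector of $\Sigma$. Since $|\Sigma w|_G\le\rho|w|_G$, iterating (5) gives

$$
\mathbb EPv=\rho^Jv,\qquad\mathbb E|Pv|_G^2\le(1+L^{-4})^J\rho^{2J}|v|_G^2 .
$$

By Chebyshev's inequality, $|Pv|_G\ge\rho^J|v|_G/2\ge\rho^Js/2$ with probability at least $1-8L^{-2}$.

For any unit vector $a$, the Paley–Zygmund inequality gives $\mathbb P(|\langle a,w_0\rangle|\ge1/2)\ge3/16$. Take for $a$ the leading right singular vector of $G^{1/2}P$, which is independent of $w_0$. When both events occur, $|w_J|_G\ge\rho^Js/4$.

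By (5) and Markov's inequality, with probability at least $1-64L^{-2}$,

$$
|w_{j+1}-\Sigma w_j|_G\le\tfrac\rho8|w_j|_G\quad\text{for all }j<J.
$$

All these events hold together with probability at least $1/6$. Since $|w_0|_G\le\sqrt{8b}$ and $2^J>4\sqrt{8b}/s$, some $j<J$ then has $|w_{j+1}|_G\ge\frac\rho2|w_j|_G>0$. For $w=w_j$ it follows that $|\Sigma w|_G\ge\frac{3\rho}8|w|_G$. As $\|G\|_{\rm op}\le2\rho$,

$$
|\Sigma w|\ge\tfrac14\sqrt\rho\,|w|_G>0. \tag{6}
$$

**Step 3: Quantization.** Moments in this step are under the law of a new point in $U$. Let $g=\langle w,z-z_U\rangle$. The point $z_U$ comes from a fresh batch, so Markov's inequality gives $\|g\|_2\le2|w|_G$ with probability at least $2/3$, less a negligible term.

Put $a=\Sigma w/|\Sigma w|$ and $\ell=\langle a,z-\mathbb Ez\rangle$. Then $\mathbb E[g\ell]=|\Sigma w|$ and $\|\ell\|_2\le\sqrt\rho$. By (6),

$$
\mathbb E[{\rm fl}(g)\,\ell]\ge\big(\tfrac14-\tfrac2{16}\big)\sqrt\rho\,|w|_G .
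$$

Since $\|{\rm fl}(g)\|_2\le2|w|_G$, Cauchy–Schwarz gives $\|\mathbb E[\ell\mid{\rm fl}(g)]\|_2\ge\sqrt\rho/16$. By (3), the part of $\ell$ due to $e$ has norm at most $2s$. Therefore

$$
\big\|\mathbb E[\langle a,\xi-\nu_U\rangle\mid{\rm fl}(g)]\big\|_2\ge\sqrt\rho/16-2s\ge c\sqrt{\vartheta_U}.
$$

The overall probability is at least $1/10$. ∎

For scored pieces define

$$
D_T(\xi)=|\xi-\nu_T|^2+\pi_T,\qquad D(\xi)=\min_TD_T(\xi).
$$

Since $\pi_{T_0}\le2L^7\Gamma\le1$, we have $D\le D_{T_0}\le2$. Call a new observation *regular* if

$$
\big|{\rm sc}_T(z)-|e|^2-D_T(\xi)\big|\le\epsilon D_T(\xi)\quad\text{for all scored }T. \tag{7}
$$

The unknown term $|e|^2$ is the same for every piece, so it cancels in comparisons.

**Lemma B.5 (Scoring).** *With high probability over the two scoring batches, a new observation is regular with high probability.*

*Proof.* By Markov's inequality, it suffices to bound the joint probability of failure. With high probability, no piece with $p_T<e^{-L^2/2}$ receives a point. Fix any other piece, and condition on which observations fall in it. Write

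$$
\hat\mu_T=\nu_T+\alpha+\beta,\qquad\hat\mu_T'=\nu_T+\alpha'+\beta',
$$

where $\alpha,\alpha'$ are averages of $\xi_i-\nu_T$, and $\beta,\beta'$ are averages of $e_i$.

By (3), all these $e_i$ have norm at most $s\sqrt b$ with high probability, and $e_i\mathbf 1\{|e_i|\le s\sqrt b\}$ has mean of norm at most $2s$. Lemma B.1(a) gives, with high probability,

$$
|\alpha|,|\alpha'|\le CL/\sqrt{m_T},\qquad|\beta|,|\beta'|\le Cs\big(1+L\sqrt{b/m_T}\big).
$$

With $\delta=\xi-\nu_T$, the expression inside the absolute value in (7) equals

$$
-\langle\delta,\alpha+\alpha'\rangle+\langle\alpha,\alpha'\rangle+\langle\delta-\alpha,e-\beta'\rangle+\langle\delta-\alpha',e-\beta\rangle-\langle e,\beta+\beta'\rangle+\langle\beta,\beta'\rangle .
$$

In the last four terms, each product pairs $e$, $\beta$ or $\beta'$ with an independent vector. The one exception is the dependence between $\delta$ and $e$, which we handle by a union bound over $\Xi$. By Lemma B.3(ii) and (3), each product is at most $s$ times the norm of the other vector, with high probability. The whole expression is thus bounded in absolute value by

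$$
CL|\delta|\sqrt{\gamma(m_T)}+CL^2\gamma(m_T)\le\epsilon|\delta|^2+CL^4\gamma(m_T)\le\epsilon D_T(\xi).
$$

A union bound over the pieces completes the proof. ∎

For a partition $\mathcal U$, write $V(\mathcal U)=\sum_Up_U\,{\rm tr}\,{\rm Cov}(\xi\mid z\in U)\le1$.

**Lemma B.6 (Pruning).** *Fix scores for which a new observation is regular with high probability. Then, with high probability, the new partition $\mathcal U^+$ satisfies*

$$
V(\mathcal U^+)\le(1+C\epsilon)\,\mathbb ED(\xi)+C\big(L^2N^{-2/k}+\Gamma\big).
$$

*Proof.* Partition $\Xi$ into at most $N$ blocks of diameter at most $r=CN^{-1/k}$. Let $z_1,z_2$ be regular, with $\xi_1,\xi_2$ in the same block, and let $T$ have the least score at $z_1$. By (7), $D_T(\xi_1)\le\frac{1+\epsilon}{1-\epsilon}D(\xi_1)$. The functions $\sqrt{D_T}$ and $\sqrt D$ are 1-Lipschitz, so $D_T(\xi_2)\le(1+C\epsilon)D(\xi_2)+Cr^2/\epsilon$. Using (7) again,

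$$
{\rm sc}_T(z_2)-\min_{T'}{\rm sc}_{T'}(z_2)\le H(\xi_2),\qquad H:=C(\epsilon D+r^2/\epsilon). \tag{8}
$$

Fix $\tau$. Call an observation *light* if it is regular and $H(\xi)\le\tau$. By (8), at most one light observation per block causes an addition. So at most $N$ additions are light.

Let $q$ be the probability of not being light. Let $q_t$ be the probability that a new point has gap above $\tau$, given the list after $t$ observations. This sequence is nonincreasing. We claim that, with high probability,

$$
q_m\le2q+16N/m. \tag{9}
$$

As long as $q_t$ exceeds this bound and the list is not full, the next point causes an addition with conditional probability at least $16N/m$. Given an addition, it is light with conditional probability at least $1/2$. If (9) fails, then either there were fewer than $8N$ additions, or at most $N$ of $8N$ additions were light. By stochastic domination, failure has probability at most

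$$
\mathbb P\big({\rm Bin}(m,16N/m)<8N\big)+\mathbb P\big({\rm Bin}(8N,\tfrac12)\le N\big)\le2e^{-N}.
$$

This is negligible because $N\ge L^2$.

Let ${\rm gap}(z)$ now refer to the union of the lists. It is at most $4$ at regular points, since $T_0$ is listed, and at most $e^{CL}$ everywhere. At regular points, ${\rm gap}\le2^{-L}+\sum_\tau\tau\mathbf 1\{{\rm gap}>\tau\}$. Also $\sum_\tau\tau\mathbf 1\{H>\tau\}\le2H$. Summing (9) over $\tau$ with weights $\tau$ gives

$$
\mathbb E\,{\rm gap}(z)\le4\,\mathbb EH(\xi)+C\Gamma .
$$

Finally, let $T(z)$ be the piece to which $\mathcal U^+$ assigns $z$. At regular points, (7) gives

$$
(1-\epsilon)|\xi-\nu_{T(z)}|^2\le(1+\epsilon)D(\xi)+{\rm gap}(z).
$$

Conditional means minimize squared error, so $V(\mathcal U^+)\le\mathbb E|\xi-\nu_{T(z)}|^2$. Combining these bounds proves the lemma. ∎

**Proof of Proposition 2.2.** Let $\mathcal U$ be the partition at the start of a round. By Lemma B.2 and (4),

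$$
\sum_{U\text{ active}}p_U\vartheta_U\ge\frac cLV(\mathcal U)-CL^5\Gamma .
$$

For the analysis only, choose in each cell the index $j$ that reduces the variance most. Call the resulting refinement $\mathcal U'$. By Lemma B.4,

$$
\mathbb E[V(\mathcal U')\mid\mathcal U]\le(1-c/L)V(\mathcal U)+CL^5\Gamma .
$$

With high probability, every piece with $mp_T\ge L^2$ has $m_T\ge mp_T/2$. On these pieces of $\mathcal U'$ use $D\le D_T$, and on the others use $D\le2$. By (4),

$$
\mathbb ED(\xi)\le V(\mathcal U')+CL^7\Gamma ,
$$

where the expectation is over a new observation. Lemmas B.5 and B.6 and $\epsilon=L^{-2}$ now give

$$
\mathbb E[V(\mathcal U^+)\mid\mathcal U]\le(1-c/L)V(\mathcal U)+CL^7\big(N^{-2/k}+\Gamma\big).
$$

After $L^3$ rounds, $\mathbb EV\le e^{-cL^2}+CL^8(N^{-2/k}+\Gamma)$.

Within a cell, the total variance is half the expected squared distance between two independent points. By Lemma B.3(iii), the within-cell variance of $\chi$ is therefore at most $C(V+1/\lambda)$. Since $1/\lambda\le\Gamma$, the proposition follows. ∎

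### B.3 Proof of Theorem 3.1 in Section 3

**Step 1: Resources.** Stage I uses $L^3(L^2+4)m\le n/3$ observations. After sketching, all its arithmetic is exact arithmetic on rationals.

One copy stores $O(NL^3)$ power iterates, each with $O(bL^3)$ bits. It stores sums and counts for $O(NL^6)$ pieces, each with $O(bL)$ bits. The sketch needs a seed of $O(L^3)$ bits. The total is $O(NbL^7)=O(S/L^2)$, with an absolute constant. There are at most $L$ copies, so they fit in $S$ bits.

In Stage II, $\theta_U$ is a running mean, stored as a sum and a count. Responses in that stage and losses in validation are rounded to multiples of $1/n$. This changes the bounds below by $O(1/n)$. All operations take polynomial time.

**Step 2: A good resolution.** Predictions lie in $[-1,1]$, so the risk is at most $4$. We may thus assume that $\psi\le L^{-25}$. Since $\psi\ge1/n\ge2^{-L}$, we may also assume that $L\ge C$.

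Let $N$ be the power of two in $[L^2\psi^{-k/2},2L^2\psi^{-k/2})$. Then $N^{-2/k}\le\psi$ and $1/\lambda\le\psi$. The definitions of $\psi_1,\psi_3,\psi_4,\psi_5$ give, respectively,

$$
\max\Big\{\frac Nn,\ \frac1\lambda\sqrt{\frac{dN}n},\ \frac{dN}{\lambda S},\ \frac{dN}{\lambda\sqrt{nS}}\Big\}\le2L^2\psi .
$$

In particular $L^2\le N\le n$ and $b\ge L^3$, so this copy is run. Using $1/b\le2(1/d+NL^9/S)$ and $m\ge n/(2L^6)$, we obtain

$$
s^2\le CL^{15}\psi,\qquad\frac{NL^5}m\le CL^{13}\psi,\qquad s^2\sqrt{\frac{bNL^5}m}\le CL^{16}\psi .
$$

Thus $\Gamma\le CL^{16}\psi\le L^{-8}$. By Proposition 2.2, the expected within-cell variance of $\chi$ is at most $CL^{24}\psi$.

**Step 3: SGD.** Because $\mathcal M$ is 1-Lipschitz, the same bound holds for the within-cell variance of $\mathcal M(\chi)$. Moreover, $\mathbb E[y\mid z\in U]=\mathbb E[\mathcal M(\chi)\mid z\in U]$.

If $U$ receives $t$ points, then $\theta_U$ estimates this mean with squared error at most $2/(t+1)$. Averaging over the binomial count gives $C/(np_U)$. Summing over the $O(NL)$ cells with weights $p_U$ adds $CNL/n$. This copy therefore has risk at most $CL^{24}\psi$.

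**Step 4: Validation.** Condition on a trained copy $g$, with conditional risk $\mathcal R_g$. The variable $(y-g(x))^2-(y-\mathcal M(\chi))^2$ has mean $\mathcal R_g$, absolute value at most $4$, and second moment at most $16\mathcal R_g$. By Bernstein's inequality, its validation average is within $\mathcal R_g/2+CL^2/n$ of $\mathcal R_g$ for all copies, with high probability. The selected copy then has risk at most $3\min_g\mathcal R_g+CL^2/n$. Taking expectations proves the theorem. ∎

### B.4 Proof of Theorem 3.2 in Section 3

**Step 1: The loading maps.** Let $1/h$ be an integer. Divide $[0,1]^k$ into $K=h^{-k}$ cubes $Q_l$ with centers $c_l$. For $f\in Q_l$, let $\phi(f)$ be $f_1-c_{l,1}$, clipped to absolute value at most $\frac12{\rm dist}(f,\partial Q_l)$.

The function $\phi$ is 1-Lipschitz on each cube and satisfies $|\phi|\le h/4$. It equals $f_1-c_{l,1}$ on the *core* $\{|f-c_l|_\infty\le h/8\}$. For $f,f'$ in different cubes,

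$$
|\phi(f)|+|\phi(f')|\le\tfrac12|f-f'|. \tag{10}
$$

Let $p=d-k\ge d/2$ and $\kappa=1/(2\sqrt k)$, and let $\mathbf e_1$ be the first basis vector of $\mathbb R^k$. Given $v_1,\dots,v_K\in\mathbb R^p$, define

$$
\Phi_v(f)=\kappa\big(f-\phi(f)\mathbf e_1,\ \phi(f)v_l\big)\quad(f\in Q_l),\qquad y=\kappa f_1/3 .
$$

On the core of $Q_l$, changes in $f_1$ are visible only along $v_l$.

Suppose that $\frac12\le|v_l|\le2$ for all $l$. Then

$$
\tfrac\kappa3|f-f'|\le|\Phi_v(f)-\Phi_v(f')|\le4\kappa|f-f'|. \tag{11}
$$

For points in different cubes this follows from (10). For points in the same cube, the upper bound follows from the Lipschitz property of $\phi$. For the lower bound, put $\Delta=|\Phi_v(f)-\Phi_v(f')|/\kappa$. The second block gives $|\phi(f)-\phi(f')|\le2\Delta$, and the first then gives $|f-f'|\le3\Delta$.

The cube is $((2\sqrt k)^k,k)$-homogeneous. By (11), its image is $((24\sqrt k)^k,k)$-homogeneous, and $y$ is a 1-Lipschitz function of $\Phi_v(f)$. The image lies in the unit ball. With $f$ uniform and $u\sim N(0,I_d)$, Assumption 2.1 holds.

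**Step 2: The scale and the prior.** Let $\psi'=\min\{1,\max(\psi_2,\dots,\psi_5)\}$, and take $1/h=\lceil\sqrt{128/\psi'}\,\rceil$. The quantity (2) equals

$$
\min\Big\{\frac{h^2}{\psi_2},\ \Big(\frac{h^2}{\psi_3}\Big)^{\frac{k+4}2},\ \Big(\frac{h^2}{\psi_4}\Big)^{\frac{k+2}2},\ \Big(\frac{h^2}{\psi_5}\Big)^{k+2}\Big\}\le\frac1{128}. \tag{12}
$$

Draw the $v_l$ independently from $N(0,I_p/p)$. Since $\psi'\ge1/d$, we have $h^2\ge c/d$ and $K\le Cd^{k/2}$. The norm condition of Step 1 fails with probability at most $2Ke^{-cp}=o(h^2)$ as $d\to\infty$. We may clip predictions to $[-1,1]$. It therefore suffices to prove $\mathbb E(\hat g(x)-\kappa f_1/3)^2\ge ch^2$ under the unrestricted Gaussian prior.

**Step 3: Information in the message.** Condition on $\omega$, the training factors, and the first $k$ coordinates of the training covariates. These are independent of $v$, and they determine the labels.

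The last $p$ coordinates of a training point in $Q_l$ have the form $a_iv_l+N(0,I_p)$, with known $a_i$ and $a_i^2\le\lambda h^2$. An orthogonal change of variables reduces these observations to

$$
X_l=t_lv_l+N(0,I_p),\qquad t_l^2=\sum_{i:\,f^{(i)}\in Q_l}a_i^2,
$$

together with independent noise. Here $f^{(i)}$ is the $i$-th training factor, and $X_l$ is pure noise if $t_l=0$.

Let $\mathcal G$ index the cubes that contain at most $2n/K$ training points, so that $|\mathcal G|\ge K/2$. Fix $a$ with $a^2\le\lambda h^2$, and let $Y_l=av_l+N(0,I_p)$ with fresh independent noise. For $l\in\mathcal G$, the coordinate pairs of $(X_l,Y_l)$ are independent Gaussians with squared correlation

$$
\frac{t_l^2}{p+t_l^2}\cdot\frac{a^2}{p+a^2}\le\eta:=\frac{8\lambda h^2}d\min\Big\{1,\frac{n\lambda h^{k+2}}d\Big\}\le\frac12 .
$$

All other inputs to the learner are independent of $(X_{\mathcal G},Y_{\mathcal G})$, so $Y_{\mathcal G}-X_{\mathcal G}-W$ is a Markov chain. Lemma B.1(c) gives $I(Y_{\mathcal G};W)\le\eta S$. Ordinary data processing gives

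$$
I(Y_{\mathcal G};W)\le I(Y_{\mathcal G};X_{\mathcal G})\le\tfrac12Kp\log\tfrac1{1-\eta}\le\eta Kd .
$$

The $Y_l$ are independent, so $\sum_{l\in\mathcal G}I(Y_l;W)\le I(Y_{\mathcal G};W)$. By (12),

$$
\frac1{|\mathcal G|}\sum_{l\in\mathcal G}I(Y_l;W)\le2\eta\min\{Sh^k,d\}\le\frac18 . \tag{13}
$$

**Step 4: Prediction.** With probability at least $c$, the new factor lies in the core of a cube $l\in\mathcal G$ and has $f_1-c_{l,1}=\zeta t$, with $\zeta=\pm1$ and $t\in[h/16,h/8]$. Given $l,t,f_2,\dots,f_k$, the sign $\zeta$ is uniform. The first block of $x$ does not depend on $\zeta$. Jointly with $W$, the second block is distributed as $\zeta Y_l$, with $a=\kappa\sqrt\lambda\,t$.

The law of $Y_l$ is symmetric. By Pinsker's inequality, the laws of $(W,Y_l)$ and $(W,-Y_l)$ are both within $\sqrt{I(Y_l;W)/2}$ of the same product law in total variation. Their distance is thus ${\rm TV}_l\le\sqrt{2I(Y_l;W)}$. By (13), its average over $\mathcal G$ is at most $1/2$.

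The two possible targets differ by $2\kappa t/3$, so the conditional squared error is at least $(\kappa t/3)^2(1-{\rm TV}_l)$. Averaging gives risk at least $ch^2\ge c\psi'$.

**Step 5: The oracle term.** This part is classical (Stone, 1982). Take $\Phi(f)=\kappa(f,0)$, and let $y\in\{\pm1\}$ have conditional mean $\kappa\zeta_l\phi(f)$ on $Q_l$, with unknown signs $\zeta_l$. By (10), this is a 1-Lipschitz function of $\chi$. Reveal all factors, including that of the new observation.

Flipping one sign changes the law of the sample by at most $Cnh^{k+2}$ in Kullback–Leibler divergence. It changes the regression function by at least $ch^{k+2}$ in squared $L^2$ distance. With $1/h=\lceil Cn^{1/(k+2)}\rceil$, Assouad's lemma gives risk at least $c\psi_1$. Since $\max\{\psi_1,\psi'\}\ge\frac15\min\{1,\psi\}$, the theorem follows. ∎

### B.5 Proofs of Corollary 3.3 and Proposition 3.6 in Section 3

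**Proof of Corollary 3.3.** When $\lambda=d$,

$$
\psi_4=S^{-2/(k+2)},\qquad\psi_5=\sqrt{\psi_1\psi_4},\qquad\psi_3=\psi_1^{(k+2)/(k+4)}\psi_2^{2/(k+4)}.
$$

Thus $\psi$ is within a constant factor of $\psi_1+\psi_2+\psi_4$. Apply Theorems 3.1 and 3.2. ∎

**Proof of Proposition 3.6.** Use $\Phi_v$ and $y$ from Step 1 of Appendix B.4, with $1/h=\lceil\lambda^{1/(k+2)}\rceil$. For $d\ge C$ we have $K\le d/2$. Let the $v_l$ be the last $K$ coordinate vectors. Let $f=c_l+\zeta(h/8)\mathbf e_1$, with $l$ and the sign $\zeta$ independent and uniform. Let $u$ be independent of $f$, with independent centered Gaussian coordinates of variance $1/2$ in the last $K$ positions and variance $1$ elsewhere.

Then $\chi=\kappa(c_l,\zeta hv_l/8)$, and ${\rm Cov}(x)$ is block diagonal. On the first $d-K$ coordinates, its eigenvalues are at least one. On the last $K$ coordinates, they equal $\frac12+\kappa^2\lambda h^{k+2}/64<1$. The leading $\lfloor d/2\rfloor$ principal components are therefore functions of the first $d-K$ coordinates, which are independent of $\zeta$ given $l$. Every predictor based on them has risk at least $(\kappa h/24)^2\ge c\lambda^{-2/(k+2)}$. ∎
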